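\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ra}{\Rightarrow}
\newcommand{\NJ}{\textsf{NJp}}
\newcommand{\calS}{\mathcal{S}}

\title{A short proof of the polynomial time completeness of a generalized
disjunction property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose we are given a derivation of $\Gamma\Ra\alpha_0\lor\alpha_1$ in
intuitionistic propositional natural deduction, and we strengthen $\Gamma$ by
choosing a disjunct in each of its strictly positive disjunctions. Assume that
every such strengthening is classically consistent with
$\lnot(\alpha_0\land\alpha_1)$. Arai proved that finding the $\alpha_i$ which
follows from the strengthening is polynomial time complete. We give a shorter
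proof, by means of a slash that treats Harrop formulas as atoms.
\end{abstract}

By the \emph{disjunction property} (DP) of intuitionistic propositional logic,
every derivable disjunction has a derivable disjunct. Harrop \cite{Harrop}
showed that this remains true under assumptions without strictly positive
disjunctions, now called Harrop formulas. Any finite set $\Gamma$ of
assumptions becomes a set $\Gamma(x)$ of Harrop formulas once a choice $x$
selects a disjunct in each such disjunction. Arai \cite[Theorem 5.4]{Arai}
considered the problem of finding, from $x$ and a derivation of
$\Gamma\Ra\alpha_0\lor\alpha_1$, an $i$ for which $\Gamma(x)\Ra\alpha_i$ is
derivable. He proved it polynomial time complete under a satisfiability
condition which makes $i$ unique.

Buss and Mints \cite{BM} showed that a disjunct can be found in polynomial time
when there are no assumptions. They read the sequents of the derivation as Horn
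clauses, and proved by normalization that these clauses yield a disjunct. Buss
and Pudl\'ak \cite{BP} used cut-elimination instead. Ferrari, Fiorentini and
Fiorino \cite{FFF} covered Harrop assumptions, using a feasible variant of the
slash of Kleene and Aczel \cite{Kleene,Aczel}. Je\v{r}\'abek
\cite[Section 3]{Jerabek} gives a very economical form of the slash argument
for implicational logic. Akbar Tabatabai and Jalali \cite{TJ} treat Harrop
assumptions in a large class of calculi, by a translation followed by unit
propagation.

The route to Arai's upper bound through the slash has three steps
\cite[Sections 3.2 and 4]{Arai}. First, the slash is proved sound. Second, a
further induction shows that Harrop assumptions are slashed, and for this
auxiliary sequents decomposing them are added to the Horn clauses. Third, the
given derivation is converted into a derivation of
$\Gamma(x)\Ra\alpha_0\lor\alpha_1$.

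In this note we keep the Horn clauses and the slash, arranged as in
\cite{Jerabek}, but we stop the recursion defining the slash at Harrop
formulas. Soundness then holds even if \emph{every} sequent with a Harrop
succedent is admitted as an axiom, cf.\ Proposition \ref{prp:prime}. This
removes the second step together with its auxiliary sequents. It also lets us
leave the given derivation as it is: each member of $\Gamma$ follows from the
new axioms by introduction rules, and $x$ says which ones to use, cf.\ Theorem
\ref{th:alg}. Two known ideas lie behind this change. The slash can be
prescribed freely on atoms \cite{Jerabek}, and Harrop formulas are ignored when
programs are extracted from proofs, cf.\ \cite{Goad}.

For the lower bound we use circuits in place of the Turing machines of
\cite{Arai}. The device of proving gate by gate that each gate has a value is
not new; as far as we recall, it goes back to \cite{BM}. Here we let $x$ supply
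the truth tables of the gates as well as the inputs. One truth assignment then
verifies both the satisfiability condition and the answer, cf.\ Theorem
\ref{th:main}. The only result we import is the completeness of the circuit
value problem \cite{Ladner}.

\section{Natural deduction \NJ}

We work in the calculus of \cite{Arai}. Formulas are built from atoms and
$\bot$ by $\land,\lor,\supset$, and $\lnot\alpha$ abbreviates
$\alpha\supset\bot$. A \emph{sequent} $\Delta\Ra\alpha$ has a finite set
$\Delta$ of formulas as its \emph{antecedent} and a formula $\alpha$ as its
\emph{succedent}. Commas in antecedents stand for unions.

\begin{definition}
An occurrence of a subformula is \emph{strictly positive} if it does not lie in
the left side of any implication. A formula is \emph{Harrop} if no disjunction
has a strictly positive occurrence in it.
\end{definition}

\noindent\textbf{Axioms.} All sequents $\alpha,\Delta\Ra\alpha$, and all
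sequents $\bot,\Delta\Ra p$ where $p$ is an atom.

\medskip
\noindent\textbf{Inference rules.} For $i=0,1$:
\[
\frac{\Delta\Ra\beta_0\quad\Delta\Ra\beta_1}{\Delta\Ra\beta_0\land\beta_1}\,(\land I)
\qquad
\frac{\Delta\Ra\beta_0\land\beta_1}{\Delta\Ra\beta_i}\,(\land E)
\]
\[
\frac{\beta,\Delta\Ra\gamma}{\Delta\Ra\beta\supset\gamma}\,({\supset}I)
\qquad
\frac{\Delta\Ra\beta\supset\alpha\quad\Delta\Ra\beta}{\Delta\Ra\alpha}\,({\supset}E)
\]
\[
\frac{\Delta\Ra\beta_i}{\Delta\Ra\beta_0\lor\beta_1}\,(\lor I)
\qquad
\frac{\Delta\Ra\beta_0\lor\beta_1\quad\beta_0,\Delta\Ra\alpha\quad
\beta_1,\Delta\Ra\alpha}{\Delta\Ra\alpha}\,(\lor E)
\]
The rules on the left are \emph{introductions}, and those on the right are
\emph{eliminations}. The first premiss of an elimination is \emph{major}, and
the others are \emph{minor}.

We write $\Delta\vdash\alpha$ if $\Delta\Ra\alpha$ is derivable. This relation
is sound for classical truth assignments. It admits weakening, by adding a
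formula to all antecedents of a derivation. It admits cut: from
$\Delta\vdash\beta$ and $\beta,\Delta\vdash\alpha$ we get $\Delta\vdash\alpha$
by $({\supset}I)$ and $({\supset}E)$.

\section{Immediately derivable formulas}

\begin{definition}
Let $\calS$ be a finite list of sequents. A set $X$ of formulas is \emph{closed
under} $\calS$ if $\alpha\in X$ whenever $\Delta\Ra\alpha$ is in $\calS$ and
$\Delta\subseteq X$. The least such set is denoted by $I(\calS)$, and its
members are \emph{immediately derivable} from $\calS$.
\end{definition}

To compute $I(\calS)$, start with $X=\emptyset$. As long as some sequent
$\Delta\Ra\alpha$ in $\calS$ has $\Delta\subseteq X$ and $\alpha\notin X$, add
$\alpha$ to $X$. No sequent is used twice, so this takes polynomial time.

\begin{definition}
A finite list of sequents is a \emph{quasi-derivation} if, for each of its
members $\Delta\Ra\alpha$, either $\alpha\in\Delta$, or $\alpha$ is Harrop, or
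the sequent follows from earlier members by an inference rule.
\end{definition}

Atoms are Harrop, so an \NJ-derivation is a quasi-derivation when premisses are
listed before conclusions. In general the members of a quasi-derivation need
not be derivable.

\begin{proposition}\label{prp:prime}
If $\calS$ is a quasi-derivation and $\alpha_0\lor\alpha_1\in I(\calS)$, then
$\alpha_0\in I(\calS)$ or $\alpha_1\in I(\calS)$.
\end{proposition}

\begin{proof}
Define by recursion on formulas which of them are \emph{true}. This is our
slash.
\begin{itemize}
\item A Harrop formula is true iff it lies in $I(\calS)$.
\item Any other formula has the form $\beta\circ\gamma$ with
$\circ\in\{\land,\lor,\supset\}$. It is true iff it lies in $I(\calS)$ and
\emph{passes its table}, that is, the classical truth table of $\circ$ returns
`true' on the values already given to $\beta$ and $\gamma$.
\end{itemize}
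We show by induction along $\calS$ that, for each member $\Delta\Ra\alpha$, if
all formulas in $\Delta$ are true, then $\alpha$ is true.

Let all formulas in $\Delta$ be true. Then $\Delta\subseteq I(\calS)$, and so
$\alpha\in I(\calS)$. If $\alpha$ is Harrop or belongs to $\Delta$, we are
done. Otherwise the sequent is the conclusion of a rule, and the induction
hypothesis applies to the premisses.

Suppose the rule is an introduction. We need only see that $\alpha$ passes its
table, and this is what the premisses say. For $(\land I)$ both conjuncts are
true. For $(\lor I)$ one disjunct is true. For $({\supset}I)$, where $\alpha$
is $\beta\supset\gamma$, the formula $\gamma$ is true if $\beta$ is.

Suppose the rule is an elimination with major premiss $\Delta\Ra\mu$, so that
$\mu$ is true. Either $\mu$ is a disjunction, or the non-Harrop formula
$\alpha$ occurs strictly positively in $\mu$. Hence $\mu$ is not Harrop, and
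therefore it passes its table. For $(\land E)$ this makes $\alpha$ true. For
$({\supset}E)$, $\mu$ is $\beta\supset\alpha$ and $\beta$ is true by the minor
premiss, so $\alpha$ is true. For $(\lor E)$ some disjunct $\beta_i$ of $\mu$
is true, and $\alpha$ is true by the minor premiss $\beta_i,\Delta\Ra\alpha$.

So the set of true formulas is closed under $\calS$, and it includes
$I(\calS)$. In particular $\alpha_0\lor\alpha_1$ is true. As it is not Harrop,
it passes its table. Hence some $\alpha_i$ is true, and this $\alpha_i$ lies in
$I(\calS)$.
\end{proof}

\section{A generalized DP}

\begin{definition}
A \emph{choice} $x$ for a finite set $\Gamma$ of formulas assigns a bit to each
strictly positive occurrence of a disjunction in a member of $\Gamma$. For a
strictly positive occurrence $\beta$ in a member of $\Gamma$, put
$\beta(x)=\beta$ if $\beta$ is an atom or $\bot$, and
\begin{align*}
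(\beta_0\land\beta_1)(x)&=\beta_0(x)\land\beta_1(x),\\
(\beta_0\supset\beta_1)(x)&=\beta_0\supset\beta_1(x),\\
(\beta_0\lor\beta_1)(x)&=\beta_i(x),
\quad\text{where $x$ assigns $i$ to this occurrence.}
\end{align*}
The \emph{strengthening} of $\Gamma$ by $x$ is
$\Gamma(x)=\{\gamma(x):\gamma\in\Gamma\}$.
\end{definition}

Fix $\Gamma$ and $x$. For each $\gamma\in\Gamma$ grow a tree $t_\gamma$ of
sequents from the root $\emptyset\Ra\gamma$ by applying introduction rules
backwards. At a disjunction take the disjunct chosen by $x$, and stop as soon
as the succedent is Harrop. The tree has at most one node for each strictly
positive occurrence in $\gamma$, and it contains only subformulas of $\gamma$.
So it can be written down in polynomial time.

\begin{proposition}\label{prp:tree}
$\Gamma(x),\Delta\vdash\beta$ for every sequent $\Delta\Ra\beta$ in $t_\gamma$.
\end{proposition}

\begin{proof}
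The property $\Gamma(x),\Delta\vdash\beta(x)$ holds at the root, since
$\gamma(x)\in\Gamma(x)$. It passes from a node to its premisses: by $(\land E)$
at a conjunction, by weakening and $({\supset}E)$ at an implication, and
without change at a disjunction. At a leaf $\beta$ is Harrop, so that
$\beta(x)=\beta$. This proves the proposition for the leaves, and the
introduction rules carry it back to the other nodes.
\end{proof}

Now let $d$ be an \NJ-derivation of $\Gamma\Ra\alpha_0\lor\alpha_1$. List the
sequents of $d$ and of all the trees $t_\gamma$, premisses before conclusions.
The result is a quasi-derivation $\calS$.

The roots of the trees put $\Gamma$ into $I(\calS)$, and the end-sequent of $d$
then puts $\alpha_0\lor\alpha_1$ there. By Proposition \ref{prp:prime},
$I(\calS)$ contains some $\alpha_i$. The algorithm computes $I(\calS)$ and
returns such an $i$.

Every sequent $\Delta\Ra\beta$ in $\calS$ satisfies
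$\Gamma(x),\Delta\vdash\beta$, by weakening if it comes from $d$ and by
Proposition \ref{prp:tree} otherwise. By weakening and cut, the set
$\{\beta:\Gamma(x)\vdash\beta\}$ is therefore closed under $\calS$, and so it
includes $I(\calS)$. Hence $\Gamma(x)\vdash\alpha_i$. This proves the upper
bound, with no satisfiability condition.

\begin{theorem}\label{th:alg}
From an \NJ-derivation of $\Gamma\Ra\alpha_0\lor\alpha_1$ and a choice $x$ for
$\Gamma$ one can compute in polynomial time an $i\in\{0,1\}$ with
$\Gamma(x)\vdash\alpha_i$. In particular such an $i$ exists.
\end{theorem}

\noindent\textbf{Remark.} If all members of $\Gamma$ are Harrop, each
$t_\gamma$ is just its root, and $I(\calS)$ is the closure of $\Gamma$ under the
sequents of $d$. Suppose $\beta\notin\Gamma$ enters this closure through
$\Delta\Ra\beta$. Cutting out the members of $\Delta\setminus\Gamma$, which
entered earlier, we obtain inductively a sequent $\Gamma'\Ra\beta$ with
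$\Gamma'\subseteq\Gamma$. So, unless $\alpha_i\in\Gamma$, some
$\Gamma'\Ra\alpha_i$ follows by cuts from the sequents of $d$ alone. In
\cite{Arai} a deduction of this kind is obtained by normalization (Theorem
3.6), whereas the slash argument there needs auxiliary sequents (Theorem 3.11).

\section{Polynomial time completeness}

An \emph{instance} consists of an \NJ-derivation of a sequent
$\Gamma\Ra\alpha_0\lor\alpha_1$ and a choice $x$ for $\Gamma$, subject to the
condition
\begin{equation}\label{eq:sat}
\Gamma(y)\cup\{\lnot(\alpha_0\land\alpha_1)\}
\text{ is classically satisfiable for every choice $y$.}
\end{equation}
By (\ref{eq:sat}) and classical soundness, $\Gamma(x)$ cannot derive both
$\alpha_0$ and $\alpha_1$. So by Theorem \ref{th:alg} there is exactly one $i$
with $\Gamma(x)\vdash\alpha_i$, the \emph{answer} to the instance, and it is
computable in polynomial time. It remains to prove hardness.

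A \emph{wiring} has nodes $1,\dots,m$. The first $n\ge1$ of them are inputs,
and each node $k>n$ has predecessors $l(k),r(k)<k$. A \emph{circuit} is a
wiring together with bits $v_1,\dots,v_n$ and functions
$f_k:\{0,1\}^2\to\{0,1\}$ for $n<k\le m$. For these $k$ put
$v_k=f_k(v_{l(k)},v_{r(k)})$. Ladner \cite{Ladner} proved that deciding whether
$v_m=1$ in a given circuit is complete for polynomial time under logarithmic
space many-one reductions.

Given a wiring, take distinct atoms $p_k^0,p_k^1$ for the nodes $k$, and write
$\delta_k$ for $p_k^0\lor p_k^1$. Let $\alpha_i$ be $p_m^i$, and let $\Gamma$
consist of the formulas
\[
\delta_k\quad(k\le n),\qquad\quad
p_{l(k)}^a\supset(p_{r(k)}^b\supset\delta_k)\quad(n<k\le m,\ a,b\in\{0,1\}).
\]
Each of them has exactly one strictly positive disjunction. Name the bits which
a choice $x$ assigns to these disjunctions $v_k$ and $f_k(a,b)$, respectively.
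In this way the choices for $\Gamma$ are exactly the circuits on the given
wiring, and $\Gamma(x)$ consists of the formulas
\[
p_k^{v_k}\quad(k\le n),\qquad\quad
p_{l(k)}^a\supset(p_{r(k)}^b\supset p_k^{f_k(a,b)})
\quad(n<k\le m,\ a,b\in\{0,1\}).
\]

\begin{proposition}\label{prp:value}
Condition {\rm(\ref{eq:sat})} holds. Moreover, for every choice $x$ we have
$\Gamma(x)\nvdash\alpha_{1-v_m}$, where $v_m$ is computed in the circuit $x$.
\end{proposition}

\begin{proof}
Given $x$, make $p_k^a$ true iff $a=v_k$. This classical assignment satisfies
$\Gamma(x)$ and falsifies $\alpha_{1-v_m}$. Both claims follow.
\end{proof}

\begin{proposition}\label{prp:der}
An \NJ-derivation of $\Gamma\Ra\alpha_0\lor\alpha_1$, in tree form, can be
computed from the wiring in logarithmic space.
\end{proposition}

\begin{proof}
Put $\Gamma_k=\Gamma\cup\{\delta_1,\dots,\delta_k\}$, so that
$\Gamma_n=\Gamma$. For $k>n$, each of the four sequents
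$p_{r(k)}^b,p_{l(k)}^a,\Gamma_{k-1}\Ra\delta_k$ follows from axioms by two uses
of $({\supset}E)$. Since $\delta_{r(k)}$ and $\delta_{l(k)}$ belong to
$\Gamma_{k-1}$, applying $(\lor E)$ to them gives a derivation of
$\Gamma_{k-1}\Ra\delta_k$ of a fixed shape.

Now start from the axiom $\Gamma_m\Ra\delta_m$. For $k=m,\dots,n+1$ pass from
$\Gamma_k\Ra\delta_m$ to $\Gamma_{k-1}\Ra\delta_k\supset\delta_m$ by
$({\supset}I)$, and then to $\Gamma_{k-1}\Ra\delta_m$ by $({\supset}E)$ with
the derivation just described. We end at $\Gamma\Ra\delta_m$, which is the
required sequent. The tree repeats one pattern for each $k>n$, so a constant
number of counters up to $m$ suffices to print it.
\end{proof}

Map a circuit to the derivation of Proposition \ref{prp:der}, together with the
choice $x$ which copies its input bits and truth tables. This takes logarithmic
space. By Proposition \ref{prp:value} the result is an instance whose answer is
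not $1-v_m$, and hence is $v_m$. With Ladner's theorem this completes the proof
of Arai's result.

\begin{theorem}[{\cite[Theorem 5.4]{Arai}}]\label{th:main}
Consider as input an \NJ-derivation of $\Gamma\Ra\alpha_0\lor\alpha_1$ and a
choice $x$ for $\Gamma$, where every strengthening of $\Gamma$ is classically
consistent with $\lnot(\alpha_0\land\alpha_1)$. Then
$\Gamma(x)\Ra\alpha_i$ is intuitionistically derivable for exactly one $i$, and
determining this $i$ is polynomial time complete. That is, $i$ is computable in
polynomial time, and every polynomial time language reduces in logarithmic
space to the question whether $i=1$ on such inputs.
\end{theorem}

\end{document}
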